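# Properly Learning Unions of Boxes from Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a union of $k$ axis-parallel boxes in $\{1,\dots,n\}^d$ from equivalence queries that are themselves unions of $k$ boxes. Maass and Turán asked whether $O(\log n)$ queries suffice for two rectangles in the plane. We show that they do, and we classify all fixed $k$ and $d$. The answer is $\Theta(\log n)$ if $k=1$, if $d=1$, or if $d=2$ and $k\le 3$. In every other case $\Omega(n)$ queries are needed. However, the hard cases become easy once hypotheses may use enough extra boxes. The number of boxes required is $\Theta(k\min(k,d))$. For $d\ge 2k$ it is exactly the length of the shortest word containing all permutations of $k$ letters as subsequences.

## 1 Introduction

In learning from equivalence queries [1], a learner repeatedly proposes a hypothesis and receives a point on which it is wrong. The learner is *proper* if its hypotheses come from the class being learned. This is equivalent to deterministic mistake-bounded online learning in which every predictor belongs to the class (see e.g. [11]).

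Boxes are among the most studied classes in this model. Maass and Turán [13] properly learned one box in fixed dimension with $O(\log n)$ queries. They left open whether the same is possible for a union of two rectangles. Chen and Maass [8] obtained this bound when the two rectangles are known to contain opposite corners of the grid. For the general problem, the best bound we know of is $O(\log^2 n)$, due to Chen and Ameur [5, 6]. Larger unions can be learned efficiently in fixed dimension with other kinds of hypotheses (e.g. [4, 7]). For proper learners, we know of no earlier polylogarithmic bound for three rectangles, and no superlogarithmic lower bound for any fixed $k$ and $d$.

In this paper we show that unions of two rectangles, and also of three, can be properly learned with $O(\log n)$ queries in polylogarithmic time. Four rectangles require $\Omega(n)$ queries, and so do two boxes in three dimensions. In dimension $d$, two boxes require $\Omega(n^{\lfloor d/4\rfloor})$ queries. Finally, we determine how many boxes a hypothesis must be allowed for the query complexity to drop to $O(\log n)$.

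The connection between proper learning and near-unanimous votes of the remaining concepts is known. We use Angluin's approximate fingerprints [2] for lower bounds, and the voting strategy found in [3, 11] for upper bounds. Our contribution is to decide when such a vote can be represented by few boxes. The constants in our upper bounds come from Ramsey's theorem and are very large.

### 1.1 A Motivating Example

Suppose a learner searches for the position of each side separately, as in [8]. A negative example near the upper right corner of a rectangle $A$ does not say which of the two sides has gone too far. It says only that if $A$ is wide, then $A$ is short. Now let the right side of a second rectangle $B$ cross the top of $A$. A positive example near the crossing does not say which rectangle covers it. It says only that if $A$ is short, then $B$ is wide.

These implications can be chained from one rectangle to the next. If the chain returns to $A$ and asks it to be slightly wider than before, we get a contradiction that takes about $n$ examples to expose. An oracle can hand out these examples one at a time. We will see that such cycles are the only obstacle to proper learning, and that in the plane a cycle takes four rectangles.

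## 2 Notation

We write $[n]:=\{1,\dots,n\}$. A *box* in $\mathbb Z^d$ has a lower side $a_i$ and an upper side $b_i$ on each axis $i$, with positions in $\mathbb Z+\frac12$. It is the possibly empty set $\{x : a_i<x_i<b_i \text{ for all } i\}$. A point is *inside* the lower side if $x_i>a_i$, and inside the upper side if $x_i<b_i$. Otherwise it is *outside* that side. Sides on the same axis are *parallel*. A *configuration* is an ordered $k$-tuple of boxes, and it *covers* the points of their union.

For $m\ge k$, let $\mathrm{EQ}_n(k,d,m)$ be the optimal worst-case number of queries when the target is a union of $k$ boxes in $[n]^d$ and each hypothesis is a union of $m$ boxes. The final, successful query is counted. Proper learning is the case $m=k$. In bounds that involve $n$, the parameters $k,d,m$ are constants.

Our results answer the following question:

> For which $k$, $d$ and $m$ is $\mathrm{EQ}_n(k,d,m)=O(\log n)$?

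Given a list of configurations, call a point *positive* if at most $2d$ members of the list fail to cover it. Call it *negative* if at most $2d$ members cover it. A *summary* of the list is a set that contains every positive point and no negative point.

Let $\mu(k,d)$ be the least $m$ such that, for some $M$, every list of $M$ configurations has a summary that is a union of $m$ boxes. Section 7 shows that $\mu(k,d)$ is finite. By definition, if $m<\mu(k,d)$ then there are lists of every length with no $m$-box summary.

All our polynomial lower bounds use the following observation from [2].

**Observation 1.** *Fix a list of $M$ targets. Suppose every hypothesis has a point at which it agrees with at most $b$ of them. Then learning takes at least $M/b$ queries.*

Indeed, the oracle can return that point, and some target survives the first $q$ answers whenever $qb<M$.

## 3 Simple Lower Bounds

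We always have $\mathrm{EQ}_n(k,d,m)=\Omega(\log n)$. For the targets $[t]\times\{1\}^{d-1}$, the oracle can return a point that splits the remaining values of $t$ evenly. We now show that the complexity is at least linear whenever summaries fail to exist.

**Proposition 1.** *If $k\le m<\mu(k,d)$, then $\mathrm{EQ}_n(k,d,m)\ge \lfloor n/2k\rfloor/2d$.*

*Proof.* Let $M:=\lfloor n/2k\rfloor$. We may assume $M>2d$. Take a list of $M$ configurations with no $m$-box summary. Its sides occupy at most $2kM$ positions on each axis. Move the $r$-th smallest position to $r-\frac12$. This gives a new list inside $[n]^d$.

Let $\phi(x)_i$ be the number of old positions on axis $i$ that lie below $x_i$. An old configuration covers $x$ exactly when the corresponding new one covers $\phi(x)$. If $h$ were an $m$-box summary of the new list, then $\phi^{-1}(h)$ would be a summary of the old one. It would be bounded, as every summary is, and a union of $m$ boxes, because $\phi$ is monotone on each axis.

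So every hypothesis omits a positive point or contains a negative point of the new list. Observation 1 applies with $b=2d$. ∎

Any learner that stays consistent with its examples needs at most $n^d+1$ queries. The next bound shows that an exponent linear in $d$ is unavoidable for proper learners.

**Proposition 2.** *If $k\ge2$, $d\ge4$ and $n\ge 2k+2$, then $\mathrm{EQ}_n(k,d,k)\ge\frac12(n-2k)^{\lfloor d/4\rfloor}$.*

*Proof.* Let $r:=\lfloor d/4\rfloor$, $N:=n-2k$ and $X:=[N]^{4r}\times\{1\}^{d-4r}$. Read the first $4r$ coordinates of $z\in X$ as the lower and upper corners of two possibly empty boxes $P_1(z),P_2(z)\subseteq[N]^r$. For $t\in[N]^r$, the set $\{z\in X: t\in P_1(z)\cup P_2(z)\}$ is a union of two boxes. The target $c_t$ consists of this set and the $k-2$ isolated points $(N+2i,1,\dots,1)$, $1\le i\le k-2$.

We verify Observation 1 with $b=2$. We may assume that the hypothesis $h$ agrees with the targets outside $X$. Each isolated point then uses up a box, so $h\cap X$ is a union of at most two nonempty boxes.

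Each such box $H$ has a corner $z_H$ with $P_j(z_H)\subseteq P_j(z)$ for all $z\in H$ and $j=1,2$. If both $P_j(z_H)$ have at most one point, then $z_H$ lies in at most two targets and we are done. So assume that each $H$ has a *type* $j$ and a *core* of two adjacent points that lie in $P_j(z)$ for all $z\in H$.

If no box has type $j$, choose $z$ with $P_j(z)=[N]^r$ and the other box empty. Otherwise there is one box of each type. Cut $[N]^r$ into two boxes between the points of the type 1 core. Let $P_2(z)$ be a part that does not contain the whole type 2 core, and let $P_1(z)$ be the other part. In both cases $z$ lies in every target but not in $h$. ∎

## 4 Learning From Summaries

This section proves a converse to Proposition 1. We first pass from lists to distributions, by a random sampling argument in the style of Clarkson [9].

Fix $m\ge\mu(k,d)$, and let $M$ be such that every list of length $M$ has an $m$-box summary. Set
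$$\varepsilon:=\frac{1}{4M(2kM+1)^{2d}}.$$
Given a distribution on configurations, call a point *settled* if one of its two labels, covered or uncovered, has probability at least $1-\varepsilon$.

**Proposition 3.** *For every distribution on configurations, some union of $m$ boxes gives every settled point its likely label.*

*Proof.* Draw a list of $M$ independent configurations. A *name* specifies, for each axis, a lower and an upper boundary. Each boundary is either the index of one of the $2kM$ sides on that axis, or "none". There are $(2kM+1)^{2d}$ names. Each describes a region that depends only on the at most $2d$ configurations it mentions.

For each name and each label, select the first settled point with that label in the region, if there is one, using a fixed enumeration of $\mathbb Z^d$. A configuration that the name does not mention is independent of this point, so it mislabels the point with probability at most $\varepsilon$. By a union bound, there is a list in which no such mislabelling occurs.

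Now let $p$ be settled, and take the name that specifies the nearest side to $p$ in each of the $2d$ directions. Every configuration in the list is constant on this region, and the region contains a selected point with the same label as $p$. So only the mentioned configurations can mislabel $p$. Hence $p$ is positive or negative according to its label, and any summary of the list labels it correctly. ∎

The learner keeps the set $V$ of configurations that are consistent with its examples. To find a hypothesis quickly, it works on a grid of constant size formed by quantiles of the individual sides. Let $\delta:=\varepsilon/(4dk)$.

> **Algorithm 1: Learning from summaries**
>
> Let $V$ be the set of all configurations with sides in $\{\frac12,\dots,n+\frac12\}$. Repeat:
>
> 1. For each of the $2dk$ sides, sort its positions over $V$ and take those of ranks $\lceil i\delta|V|\rceil$, for $1\le i\le1/\delta$. Let $G$ consist of these positions together with $\frac12$ and $n+\frac12$.
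> 2. Cut $[n]^d$ into cells along $G$ on every axis. Let $\hat x$ denote the least point in the cell of $x$.
> 3. Find a union $h$ of $m$ boxes with sides in $G$ that correctly labels each $\hat x$ that is settled under the uniform distribution on $V$.
> 4. Query $h$. If the oracle returns a counterexample $x$, delete from $V$ the configurations that agree with $h$ at $x$. Otherwise return $h$.

**Proposition 4.** *Algorithm 1 makes $O(\log n)$ queries and runs in time polynomial in $\log n$.*

*Proof.* Step 3 has a solution. Take the union from Proposition 3, and replace each box by the union of the cells whose least points it contains.

Let $x$ be a counterexample. Less than a $1-\varepsilon$ fraction of $V$ disagrees with $h$ at $\hat x$, since otherwise $\hat x$ would be settled and mislabelled. A configuration can distinguish $x$ from $\hat x$ only if one of its sides lies between them. For each side this happens on at most a $\delta$ fraction of $V$, so it happens on at most an $\varepsilon/2$ fraction in total. Since $h(x)=h(\hat x)$, at most a $1-\varepsilon/2$ fraction of $V$ survives. The target always survives, so there are at most $(4dk/\varepsilon)\ln(n+1)$ counterexamples.

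The coordinates of $q$ counterexamples cut the range of each side into at most $q+1$ intervals. So $V$ is a disjoint union of at most $(q+1)^{2dk}$ products of intervals. By adding one more cut and summing volumes, we can count the members of $V$ that cover a given point, or that have a given side below a given position. The quantiles are then found by binary search. Since $|G|=O(1)$, Step 3 examines constantly many hypotheses. ∎

Combining this with Section 3 gives a sharp threshold.

**Theorem 1.** *Let $m\ge k$. If $m\ge\mu(k,d)$, then $\mathrm{EQ}_n(k,d,m)=\Theta(\log n)$, and this is achieved in polylogarithmic time. Otherwise $\mathrm{EQ}_n(k,d,m)=\Omega(n)$.*

## 5 Learning Three Rectangles

It remains to determine $\mu(k,d)$. We first show that every long list yields a sequence of configurations whose sides move in a regular way. We then build a summary by stopping different sides at different times.

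### 5.1 Motions

Consider a sequence of configurations $Q(1),\dots,Q(T)$. We write $Q_j(t)$ for box $j$ at time $t$, and $\sigma(t)$ for the position of a side $\sigma$ at time $t$.

**Proposition 5.** *For all $k,d,T$ there is an $M$ such that every list of $M$ configurations has a sequence $Q(1),\dots,Q(T)$, called a* motion*, with the following properties.*

- **(a)** *For parallel sides $\sigma,\sigma'$, possibly equal, the sign of $\sigma(t)-\sigma'(t')$ is the same for all $t<t'$.*
- **(b)** *No negative point of the list is covered at any time.*
- **(c)** *Each positive point of the list is uncovered at no more than $2k$ times.*
- **(d)** *If a box is nonempty at some time, then its lower side $a$ and upper side $b$ on any axis satisfy $a(t)<b(t')$ for all $t\ne t'$.*

*Proof.* Colour each pair $t<t'$ of indices of the list by the signs of $\sigma(t)-\sigma'(t')$, over all ordered pairs of parallel sides. The number of colours depends only on $k$ and $d$. By Ramsey's theorem, if $M$ is large enough then some sublist of length $(2d+1)T$ satisfies (a). Each side is constant or strictly monotone along this sublist. So the indices at which a given point lies in a given box form an interval.

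Cut the sublist into $T$ windows of $2d+1$ consecutive members. In $Q(t)$, give each side its innermost position over window $t$. Thus $Q_j(t)$ is the intersection of box $j$ over that window. Positions at earlier times come from earlier members of the sublist, so (a) is inherited. A point of $Q_j(t)$ is covered by $2d+1$ members of the list, which gives (b).

Let $p$ be positive. Along the sublist, the set of boxes containing $p$ changes at most $2k$ times. In a window with no change this set is nonempty, because at most $2d$ members miss $p$. This gives (c).

Finally, a point of $Q_j(t)$ lies in box $j$ at two indices $r<r'$ of the sublist. In the sublist we then have $a(r)<b(r')$ and $a(r')<b(r)$. Property (a) of the sublist extends these to all pairs of distinct indices, which gives (d). ∎

By (a), each side of a motion is constant, *growing* (moving strictly outward) or *shrinking* (moving strictly inward). We define a directed graph on the sides. Its arcs correspond to the two kinds of implication in Section 1.1.

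- A *corner arc* $e\to s$ joins a growing side $e$ to a shrinking side $s$ of the same box. It is present if there are a negative point $q$ and times $1<r_1<r_2<T$ such that $q$ is outside $e$ and inside $s$ at time $r_1$, and inside $e$ and outside $s$ at time $r_2$.
- A *handover arc* $s\to e$ joins a shrinking side $s$ of a box $j$ to a growing side $e$ of a box $j'$. It is present if there are a point $p$ and times $t_1<t_2<t_3<t_4$ such that $p\in Q_j(t_1)$, $p$ is outside $e$ at time $t_2$, $p$ is outside $s$ at time $t_3$, and $p\in Q_{j'}(t_4)$.

In a handover arc we have $j\ne j'$, because $p$ is still outside $s$ at time $t_4$.

**Proposition 6.** *Let $g:=2k+2$ and $T:=g(2dk+1)$. If a list has a motion of length $T$ whose graph is acyclic, then it has a $k$-box summary.*

*Proof.* Give the $2dk$ sides distinct *stopping times* $\tau(\sigma)\in\{g,2g,\dots,2dkg\}$ that increase along every arc. Let $H_j$ be box $j$ with each side $\sigma$ placed at its position at time $\tau(\sigma)$. We show that $\bigcup_j H_j$ is a summary.

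*Negative points.* Suppose a negative point $q$ lies in $H_j$. Then $q$ is inside each side of box $j$ at that side's stopping time. Let $r_2$ be the first time at which $q$ is inside all growing sides of the box. Let $r_1$ be the last time at which it is inside all shrinking sides. By (b), we have $r_1<r_2$.

So there is a growing side $e$ that $q$ is outside at time $r_2-1$, and a shrinking side $s$ that $q$ is outside at time $r_1+1$. It follows that
$$1<\tau(s)\le r_1<r_2\le\tau(e)<T.$$
Then $e\to s$ is a corner arc along which $\tau$ decreases, a contradiction.

*Positive points.* Suppose a positive point $p$ lies in no $H_j$. A *gap* is the set of times strictly between two consecutive multiples of $g$, from $0$ up to $T$. Each gap has $2k+1$ times. So by (c), we can choose in each gap a time and a box that contains $p$ at that time.

The chosen box has a side $\sigma$ that $p$ is outside at time $\tau(\sigma)$. Assign one such side to the gap. It is either shrinking and stopped after the gap, or growing and stopped before the gap.

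Start at the first gap. While the side of the current gap is shrinking, jump to the gap that immediately follows its stopping time. Jumps go forward, so we end at a gap whose side $e$ is growing. Let $t_4$ be the chosen time of this gap.

Since $\tau(e)$ lies after the first gap and before $t_4$, some jump passed over it. Let that jump start from a gap with chosen time $t_1$ and side $s$. The last stopping time it passes is $\tau(s)$, and $s\ne e$, so
$$t_1<\tau(e)<\tau(s)<t_4 .$$
Then $s\to e$ is a handover arc along which $\tau$ decreases, a contradiction. ∎

### 5.2 Showing That a Cycle Takes Four Rectangles

Corner arcs and handover arcs alternate along any cycle. A box that takes part in a handover is nonempty at some time, so we have the following.

**Observation 2.** *A corner arc on a cycle joins two sides that are not parallel.*

Otherwise its point $q$ would be above the upper side at one of the times $r_1,r_2$ and below the lower side at the other, contrary to (d).

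In the plane, each side faces one of four directions. For a direction $u$, write $A<_uB$ if at time $2$ the $u$-facing side of box $B$ lies strictly further in direction $u$ than that of box $A$.

**Proposition 7.** *Let $d=2$. Suppose a cycle passes from box $C$ to box $A$, follows a corner arc $e\to s$ of $A$, and passes on to box $B$. If $e$ faces $u$ and $s$ faces $v$, then*
$$B<_uA<_uC\qquad\text{and}\qquad C<_vA<_vB .$$

*Proof.* By Observation 2 and symmetry, assume that $e$ is the right side of $A$ and $s$ is its top side. The corner arc gives a negative point $q$ and times $r_1<r_2<T$ with
$$A_{\rm right}(r_1)<q_1<A_{\rm right}(r_2),\qquad A_{\rm top}(r_2)<q_2<A_{\rm top}(r_1).$$

The handover to $B$ gives a point $p\in A(t_1)\cap B(t_4)$ that lies above the top of $A$ at time $t_3$, where $t_1<t_3<t_4$. By (a), a comparison between a side of $A$ and a side of $B$ at a later time holds for all such pairs of times. Therefore
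$$
\begin{aligned}
B_{\rm left}(t_4)<p_1<A_{\rm right}(t_1)&\quad\text{gives}\quad B_{\rm left}(T)<A_{\rm right}(r_1)<q_1,\\
B_{\rm bottom}(t_4)<p_2<A_{\rm top}(t_1)&\quad\text{gives}\quad B_{\rm bottom}(T)<A_{\rm top}(r_2)<q_2,\\
B_{\rm top}(t_4)>p_2>A_{\rm top}(t_3)&\quad\text{gives}\quad B_{\rm top}(T)>A_{\rm top}(r_1)>q_2.
\end{aligned}
$$

By (b), $q\notin B(T)$. So it must be that $B_{\rm right}(T)<q_1<A_{\rm right}(r_2)$. Using (a) once more,
$$B_{\rm right}(2)<A_{\rm right}(1)<A_{\rm right}(2),\qquad B_{\rm top}(2)>A_{\rm top}(1)>A_{\rm top}(2).$$
Thus $B<_uA$ and $A<_vB$. The same argument gives these two comparisons at every time greater than $1$.

Reversing time preserves (a)–(d), exchanges growing and shrinking sides, and reverses every arc. The argument above then shows that, at every time less than $T$, box $A$ extends further than $C$ in direction $v$, and $C$ extends further than $A$ in direction $u$. In particular, $C<_vA$ and $A<_uC$. ∎

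**Theorem 2.** *If $k=1$, or $d=1$, or $d=2$ and $k\le3$, then $\mu(k,d)\le k$.*

*Proof.* By Propositions 5 and 6, it is enough to show that the graph of a motion has no cycle. If $k=1$, there are no handover arcs. If $d=1$, all sides are parallel and Observation 2 applies.

Let $d=2$ and $k\le3$. Suppose a cycle visits the periodic sequence of boxes $\dots,A_0,A_1,A_2,\dots$. By Proposition 7, for each $i$ there are directions $u_i$ and $v_i$ with
$$A_{i+1}<_{u_i}A_i<_{u_i}A_{i-1}\qquad\text{and}\qquad A_{i-1}<_{v_i}A_i<_{v_i}A_{i+1}.$$
Any three consecutive boxes are therefore distinct. So $k=3$ and the sequence has period three. Taking $i=1,2,3$, each of the six linear orders of the three boxes occurs as $<_u$ for some direction $u$. But there are only four directions. ∎

Theorem 2 is also a Helly-type theorem. In these cases, let $M$ be a length for which all lists have $k$-box summaries, and take a minimal labelled sample that no union of $k$ boxes fits. It has fewer than $M$ points. Otherwise there would be $M$ configurations, each wrong on just one point of the sample and no two on the same point, and their summary would fit the whole sample.

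The analogous theorem for *piercing* boxes, due to Danzer and Grünbaum [10], also stops at three in the plane. It holds for two piercing points in every dimension, whereas ours will fail for two boxes in dimension three.

## 6 Learning Four Rectangles or Two Boxes Is Hard

We now show that Theorem 2 lists all the easy cases. It will be enough to treat two of the remaining ones.

**Proposition 8.** *We have $\mu(k,d+1)\ge\mu(k,d)$ and $\mu(k_1+k_2,d)\ge\mu(k_1,d)+\mu(k_2,d)$. Also $\mu(1,d)\ge1$.*

*Proof.* Place a list from $\mathbb Z^d$ in the slice $x_{d+1}=0$. The restriction of any summary to this slice is a summary of the original list. This gives the first claim.

For the second, take two lists of the same large length whose summaries need at least $\mu(k_1,d)$ and $\mu(k_2,d)$ boxes. Translate them to opposite sides of the hyperplane $x_1=0$ and combine them member by member. All points of the hyperplane are negative, so each box of a summary lies on one side of it. The boxes on each side form a summary of the corresponding list.

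The last claim follows from a list that repeats one nonempty box. ∎

In the next two proofs, $M$ is the length of the list, $L:=M+1$, and $[a,b]$ denotes an interval of integers. Both lists are symmetric under $x\mapsto-x$.

**Proposition 9.** $\mu(4,2)\ge5$.

*Proof.* For $t\in[M]$, let $c_t$ consist of the rectangles $A_t$, $B_t$, $-A_t$ and $-B_t$, where
$$A_t:=[-M-t,\,-1]\times[-M-L,\;L-t],\qquad B_t:=[-t,\;M+L]\times[1,\;M+L-t].$$
They form a ring around the origin. The origin is never covered, and the four *anchors* $(\pm L,0)$ and $(0,\pm L)$ are always covered. For $r\in[M]$, define
$$
\begin{aligned}
q_r&:=(-M-r,\;L-r), & q'_r&:=(-r,\;M+L-r),\\
p_r&:=(-r-1,\;L-r), & p'_r&:=(L+r,\;M+L-r).
\end{aligned}
$$

The points $q_r$ and $q'_r$ are the upper left corners of $A_r$ and $B_r$. Only $c_r$ covers them, so they are negative. The point $p_r$ lies in $A_t$ for $t\le r$ and in $B_t$ for $t>r$. The point $p'_r$ lies in $B_t$ for $t\le r$ and in $-A_t$ for $t>r$. So both are positive.

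Suppose four rectangles form a summary. A rectangle containing two anchors would contain the origin. So we can name the rectangles $W,N,E,S$ after the anchors $(-L,0),(0,L),(L,0),(0,-L)$ that they contain. Avoiding the origin also forces $p_r\in W\cup N$ and $p'_r\in N\cup E$.

We show by induction on $r\in[M]$ that $(-M-r,0)\in W$ and $(M+r,0)\in E$. For $r=1$ these points are anchors. Assume the claim for $r$.

- If $p_r$ were in $W$, then $q_r$ would be in $W$. So $p_r\in N$.
- If $p'_r$ were also in $N$, then $q'_r$ would be in $N$. So $p'_r\in E$.

Hence $(M+r+1,0)\in E$, and by symmetry $(-M-r-1,0)\in W$.

For $r=M$, the first of these steps gives $p_M=(-L,1)\in N$. Since $(0,L)\in N$, we get $q_1=(-L,M)\in N$, a contradiction. ∎

**Proposition 10.** $\mu(2,3)\ge3$.

*Proof.* For $t\in[M]$, let $c_t$ consist of $A_t:=[-L,t]\times[-L,L-t]\times[0,1]$ and $-A_t$.

The point $a:=(-L,-L,1)$ is always covered. So is $p_r:=(-r-1,L-r,0)$ for $0\le r\le M$, since it lies in $A_t$ for $t\le r$ and in $-A_t$ for $t>r$. The points $u:=(-L,L,1)$ and $v:=(L,-L,1)$ are never covered. For $r\in[M]$, only $c_r$ covers $q_r:=(r,L-r,1)$.

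Suppose two boxes form a summary. A box containing both $a$ and $-a$ would contain $u$. So we can name the boxes $A$ and $B$, with $a\in A$ and $-a\in B$. We show by induction on $r$ that $p_r\in B$ and $-p_r\in A$.

If $p_0$ were in $A$, then $u$ would be in $A$. For $r\ge1$, if $p_r$ were in $A$ along with $-p_{r-1}$ and $a$, then $q_r$ would be in $A$. In both cases $p_r\in B$, and by symmetry $-p_r\in A$.

Finally, $A$ contains $-p_M=(L,-1,0)$ and $a$. So it contains $v$, a contradiction. ∎

We can now state the classification.

**Theorem 3.** *If $k=1$, or $d=1$, or $d=2$ and $k\le3$, then properly learning unions of $k$ boxes in $[n]^d$ takes $\Theta(\log n)$ equivalence queries, and can be done in polylogarithmic time. In all other cases it takes $\Omega\big(n^{\max(1,\lfloor d/4\rfloor)}\big)$ queries.*

*Proof.* The first part follows from Theorems 1 and 2. In the other cases, either $k\ge4$ and $d\ge2$, or $k\ge2$ and $d\ge3$. Propositions 8–10 then give $\mu(k,d)\ge k+1$. The bound follows from Theorem 1 and Proposition 2. ∎

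## 7 Learning With Extra Boxes

This section bounds $\mu(k,d)$ in the hard cases. A summary may now use the same box of a motion at several times. The order in which it uses the boxes is a word over $[k]$.

Let $\lambda(k)$ be the length of the shortest word over $[k]$ that contains every permutation of $[k]$ as a subsequence. Its first values are $1,3,7,12$ [14], and $\lambda(k)=(1-o(1))k^2$ [12].

**Proposition 11.** *Let $r:=\min(k,d+1)$. If a word $w\in[k]^m$ contains every sequence of $r$ distinct letters as a subsequence, then $\mu(k,d)\le m$.*

*Proof.* Let $g:=2k+2$, and take a motion of length $T:=g(m+1)$ for a sufficiently long list. Let $h:=\bigcup_{i=1}^m Q_{w_i}(gi)$. By (b), $h$ contains no negative point. Suppose it omits a positive point $p$.

Set $i_0:=0$, and do the following for $a=1,\dots,r$.

1. By (c), choose a time $t_a$ strictly between $gi_{a-1}$ and $g(i_{a-1}+1)$, and a box $j_a$ that contains $p$ at that time. Step 3 of the earlier rounds shows that $j_a$ differs from $j_1,\dots,j_{a-1}$.
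2. Let $i_a$ be the first position after $i_{a-1}$ with $w_{i_a}=j_a$. It exists because $j_1,\dots,j_a$ is a subsequence of $w$ and we are matching it greedily.
3. Since $p\notin Q_{j_a}(gi_a)$, some shrinking side $\sigma_a$ of this box passes $p$ between times $t_a$ and $gi_a$. So $p$ never returns to the box.

If $r=k$, then $p$ is uncovered at all times after $gm$, which contradicts (c).

Otherwise $r=d+1$, and two of the sides, $\sigma_a$ and $\sigma_b$ with $a<b$, are parallel. Each is below $p$ at one of its two times and above $p$ at the other. Both times of $\sigma_a$ precede both times of $\sigma_b$. So $\sigma_a(t)-\sigma_b(t')$ takes both signs with $t<t'$, which contradicts (a). ∎

**Proposition 12.** $\mu(k,2k)\ge\lambda(k)$.

*Proof.* Let $M\ge2$. Read a point $z\in[M]^{2k}$ as $k$ possibly empty intervals $I_j(z):=[z_{2j-1},z_{2j}]$. For $t\in[M]$, let $c_t$ consist of the $k$ boxes $\{z:t\in I_j(z)\}$. Suppose nonempty boxes $H_1,\dots,H_m$ form a summary, where $m<\lambda(k)$.

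Each $H_i$ has a corner at which all $k$ intervals are smallest. This corner is not negative, so some member of the list covers it. Hence there are $w_i\in[k]$ and $t_i\in[M]$ such that $t_i\in I_{w_i}(z)$ for all $z\in H_i$. Order the boxes so that $t_1\le\dots\le t_m$.

Some permutation $\pi$ is not a subsequence of $w$. Matching it greedily gives positions $i_1<\dots<i_c$ with $0\le c<k$, after which $\pi_{c+1}$ does not occur. Put $u_0:=0$, $u_a:=t_{i_a}$ for $1\le a\le c$, and $u_{c+1}:=M+1$. Choose $z$ with
$$I_{\pi_a}(z)=[u_{a-1}+1,\;u_a-1]\qquad\text{for } 1\le a\le c+1,$$
and with all other intervals empty.

At most $c$ members of the list miss $z$, so $z$ is positive. But greedy matching ensures that no $i$ has both $w_i=\pi_a$ and $u_{a-1}<t_i<u_a$. So $z$ lies in no $H_i$, a contradiction. ∎

**Theorem 4.** *For all $k$ and $d$,*
$$\tfrac18\,k\min(k,d)\;\le\;\mu(k,d)\;\le\;(k-1)\min(k,d+1)+1 .$$
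*If $d\ge2k$, then $\mu(k,d)=\lambda(k)$.*

*Proof.* The last statement follows from Propositions 8, 11 and 12.

For the upper bound, apply Proposition 11 to the periodic word $1,2,\dots,k,1,2,\dots$. The first letter of a sequence is matched within $k$ positions, and each further distinct letter within $k-1$ more.

For the lower bound, Proposition 8 gives $\mu(k,d)\ge k$, which handles $d=1$. Let $d\ge2$. In a word containing all permutations of $\ell$ letters, some letter first occurs at position $\ell$ or later, and all permutations of the other letters must follow it. So $\lambda(\ell)\ge\ell+\lambda(\ell-1)$, and hence $\lambda(\ell)\ge\ell(\ell+1)/2$. With $\ell:=\min(k,\lfloor d/2\rfloor)$, Propositions 8 and 12 give
$$\mu(k,d)\ge\lfloor k/\ell\rfloor\,\lambda(\ell)\ge k(\ell+1)/4\ge k\min(k,d)/8 .$$
∎

## 8 Conclusion

Table 1 collects our results. The second row answers the question of Maass and Turán and extends the answer to three rectangles. In every row, the query complexity is $\Theta(\log n)$ with $\mu(k,d)$ boxes per hypothesis, and $\Omega(n)$ for any $m$ with $k\le m<\mu(k,d)$. We have not determined the exact exponent of $n$ in the hard cases, or the exact value of $\mu(k,d)$ for all $d<2k$.

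| Targets | Proper equivalence queries | Boxes needed for $O(\log n)$ queries |
|---|---|---|
| $k=1$ or $d=1$ | $\Theta(\log n)$ | $k$ |
| $d=2$, $k\le3$ | $\Theta(\log n)$ | $k$ |
| $d=2$, $k\ge4$ | $\Omega(n)$ | between $\lfloor5k/4\rfloor$ and $3k-2$ |
| $d\ge3$, $k=2$ | $\Omega(n^{\max(1,\lfloor d/4\rfloor)})$ | $3$ |
| $d\ge3$, $k\ge3$ | $\Omega(n^{\max(1,\lfloor d/4\rfloor)})$ | $\Theta(k\min(k,d))$, and exactly $\lambda(k)$ if $d\ge2k$ |

**Table 1.** Learning unions of $k$ boxes in $[n]^d$. The last column is $\mu(k,d)$. The bound $\lfloor 5k/4\rfloor$ follows from Propositions 8 and 9.
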